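\documentclass[preprint]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\gamma}
\newcommand{\om}{\omega}
\newcommand{\vp}{\varepsilon}
\newcommand{\per}{\mathrm{Per}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{A first-order phase transition at low temperature for Gibbs Delaunay tessellations with perimeter interaction and geometric hardcore}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The planar Gibbs Delaunay tessellation called Model 2 by Dereudre and Lavancier is considered. Each triangle pays $\theta$ times its perimeter, the edges are longer than $\vp>0$ and the circumradii are smaller than $\alpha$. We assume that $\alpha/\vp$ exceeds a large absolute constant and that $\theta$ is large, given $\vp$ and $\alpha$. We prove that there is a critical activity at which the pressure is not differentiable and two stationary Gibbs measures coexist. Their intensities are close to those of the triangular lattices of sides $\vp$ and $\sqrt3\alpha$. On a large torus, at a suitable activity near the critical one, the mixing time of the Birth-Death-Move algorithm is at least exponential in the side length. The two phases are not related by a symmetry and their ground states form continuous families. The proof rests on a general Peierls bound which uses neither a cluster expansion nor reflection positivity. It applies when an interface between two phases costs much more than a seam inside one phase.
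\end{abstract}

\end{frontmatter}

\section{Introduction}

Random Delaunay and Voronoi tessellations describe foams, tissues and other cellular materials. When the cells influence each other, the nuclei are modelled by a Gibbs point process whose energy is read on the tessellation. The simplest physical energy is a line tension, proportional to the total length of the edges. Dereudre and Lavancier \cite{DL} combine it with a geometric hardcore in their Model 2: a Delaunay triangle pays $\theta$ times its perimeter, its sides must exceed $\vp$, and its circumradius must stay below $\alpha$.

Gibbs measures for this model exist by \cite{D,DDG}, and a variational principle for bounded triangle potentials is proved in \cite{DG}. It is pointed out in \cite{DL} that neither uniqueness nor phase transition was known, and that rates of convergence for the simulation algorithm seemed hard to obtain. Phase transitions have been established on the Delaunay graph for coloured points \cite{BBD,AE1,AE2,AH}. In these works a permutation of the colours exchanges the phases. Model 2 has no colours and no such symmetry.

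For unmarked points in the continuum, a jump of the intensity is known for the Widom--Rowlinson model \cite{Ru}, which has a hidden symmetry, for Kac-type interactions \cite{LMP}, and for saturated interactions such as the Quermass model \cite{DR1,DR2}. A specially designed radial pair potential with a first-order transition in dimension three is constructed in \cite{OA}. Without a symmetry, two general methods are available. Pirogov--Sinai theory \cite{PS,Z,BKL,BI} requires good control of the correlations in each phase, usually by a cluster expansion. Chessboard estimates \cite{KS,BK} require reflection positivity.

Neither method seems to apply to Model 2 with large $\theta$. Its competing ground states are the triangular lattices of sides $\vp$ and $\sqrt3\alpha$, in all positions and orientations. The corresponding phases are expected to behave like elastic solids, with slowly decaying correlations, and no reflection positivity is known.

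In this article we prove that Model 2 has a first-order phase transition when $\vp>0$, the ratio $\alpha/\vp$ is large, and $\theta$ is large given $\vp$ and $\alpha$. There are two ingredients.

The first one is geometric. In a triangulation of mesh $s$, a strip of width $s$ carries an energy of order $\theta$ per unit length, whatever $s$ is. Two crystals of the same mesh can be joined inside one such strip, which we call a seam. Passing from the mesh $\vp$ to the mesh $\alpha$ requires a strip for each intermediate dyadic scale. An interface is thus more expensive than a seam, by a factor at least of order $\ln(\alpha/\vp)$. A logarithm of the same origin is familiar for minimum weight triangulations \cite{E}.

The second ingredient is a general theorem which turns such a gap into a Peierls bound on the torus, with no information on correlations. It goes through an upper bound on partition functions of the kind introduced by Zahradn\'{\i}k \cite{Z}. We prove this bound by considering a smallest domain where it fails. Contours are rare in such a domain, so independent copies of it can be sewn together cheaply, and they produce more weight than the torus has. The copies are arranged as in Matheron's dead leaves model \cite{M}, and their entropy is estimated as in Shearer's inequality \cite{CGFS}. These tools are classical, but we are not aware of an earlier use of this combination.

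Section \ref{model} presents the model and the results. The general Peierls bound is stated in Section \ref{general}, and its assumptions are checked for Model 2 in Section \ref{geometry}. The phase transition is deduced in Section \ref{proofs}. The appendix contains the proof of the general bound and the passage to infinite volume.

\section{The model and the main results}\label{model}

\subsection{The Gibbs Delaunay tessellation with perimeter interaction}

For a triangle $T$, let $l(T)$ be the length of its shortest side, $R(T)$ its circumradius and $\per(T)$ its perimeter. The \emph{centre} of $T$ always means its circumcentre. Given $0<\vp<\alpha$ and $\theta>0$, Model 2 of \cite{DL} is defined by the potential
$$
V_1(T)=\begin{cases}+\infty&\text{if } l(T)\le\vp \text{ or } R(T)\ge\alpha,\\ \theta\,\per(T)&\text{otherwise.}\end{cases}
$$
A triangle is \emph{admissible} if $V_1(T)<\infty$. A locally finite configuration $\g\subset\R^2$ is \emph{allowed} if its Delaunay triangles are admissible and cover the plane. For configurations in general position, this means that the points of $\g$ are at mutual distances larger than $\vp$ and that every point of the plane is at distance less than $\alpha$ from $\g$.

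Let $\pi^z$ be the Poisson process of intensity $z>0$. We call $z$ the \emph{activity}. A \emph{Gibbs measure} is a probability measure on allowed configurations such that, for each bounded Borel set $\Delta$, the law of $\g_\Delta$ given $\g_{\Delta^c}$ has a density proportional to $\exp(-\sum_TV_1(T))$ with respect to $\pi^z_\Delta$. The sum runs over the Delaunay triangles whose closed circumdisc meets $\Delta$.

As in \cite{DL}, we use periodic boundary conditions in finite volume. On the torus $\R^2/\ell\Z^2$, let
$$
\bar P_{\ell,z}(d\g)=\frac1{\bar Z_{\ell,z}}\,\one_{\{\g\text{ allowed}\}}\exp\Big(-\theta\sum_T\per(T)\Big)\pi^z(d\g),
$$
where each triangle of the torus is counted once. The number of points on the torus is denoted by $N$.

\subsection{Coexistence of a dense and a sparse phase}

The smallest and the largest equilateral triangles permitted by the hardcore have, in the limit, the sides $s_+=\vp$ and $s_-=\sqrt3\,\alpha$. The corresponding lattices have the intensities $\rho_\pm=2/(\sqrt3\,s_\pm^2)$.

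\begin{definition}
Let $\eta>0$ and $i\in\{+,-\}$. A triangle is $(\eta,i)$-regular if its three sides are within $\eta\vp$ of $s_i$. An allowed configuration on the torus is $(\eta,i)$-ordered if $|N-\rho_i\ell^2|\le\eta\rho_i\ell^2$ and a proportion at least $1-\eta$ of its triangles are $(\eta,i)$-regular.
\end{definition}

\begin{theorem}\label{main}
There is an absolute constant $A$ with the following property. Let $\vp>0$, $\alpha\ge A\vp$ and $0<\eta<1/10$. There is $\theta_0=\theta_0(\vp,\alpha,\eta)$ such that, for every $\theta\ge\theta_0$, some activity $z_c$ with
$$
\Big|\ln(\vp^2z_c)-6\theta\,\frac{s_+s_-}{s_++s_-}\Big|\le\sqrt{\vp\theta}
$$
satisfies the following.
\begin{itemize}
\item[(i)] At $z=z_c$ there are two stationary Gibbs measures $P_+$ and $P_-$. The intensity of $P_i$ lies between $(1-\eta)\rho_i$ and $(1+\eta)\rho_i$, and its typical triangle is $(\eta,i)$-regular with probability at least $1-\eta$.
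\item[(ii)] The pressure $\lim_{\ell\to\infty}\ell^{-2}\ln\bar Z_{\ell,z}$ exists for all $z>0$ and is not differentiable at $z_c$.
\item[(iii)] As $\ell\to\infty$, the probability $\bar P_{\ell,z}(N\le(1+\eta)\rho_-\ell^2)$ tends to $1$ if $z<z_c$, and $\bar P_{\ell,z}(N\ge(1-\eta)\rho_+\ell^2)$ tends to $1$ if $z>z_c$.
\end{itemize}
\end{theorem}

\subsection{Consequences for simulation and estimation}

The Birth-Death-Move algorithm converges to $\bar P_{\ell,z}$ when $2\vp<\alpha<\ell/2$ \cite[Proposition 4]{DL}. Near $z_c$ this convergence can be extremely slow.

\begin{theorem}\label{slow}
Under the assumptions of Theorem \ref{main}, there are $c>0$ and activities $z_\ell\to z_c$ such that the following holds for all large $\ell$.
\begin{itemize}
\item[(i)] For each $i\in\{+,-\}$, the configuration is $(\eta,i)$-ordered with $\bar P_{\ell,z_\ell}$-probability at least $\frac12-e^{-c\ell}$.
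\item[(ii)] Consider a Markov chain which preserves $\bar P_{\ell,z_\ell}$ and changes $N$ by at most one at each step, for instance the Birth-Death-Move algorithm. If it starts from $\bar P_{\ell,z_\ell}(\,\cdot\mid N\le\rho_+\ell^2/2)$, then its law stays at total variation distance at least $1/4$ from $\bar P_{\ell,z_\ell}$ during $e^{c\ell}/8$ steps.
\end{itemize}
\end{theorem}

\begin{remark}
Suppose that $z$ is fitted by maximum likelihood, the other parameters being known and as above. Suppose also that the observed density converges to a value strictly between $(1+\eta)\rho_-$ and $(1-\eta)\rho_+$. The likelihood equation matches the mean of $N$ with the observation, so Theorem \ref{main}(iii) forces the estimator to converge to $z_c$, whatever that value is. By Proposition \ref{gap} below, samples of the fitted model almost never have the observed density.
\end{remark}

\begin{remark}
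The constant $A$ given by the proof is huge. The case $\vp=0$, used in the numerical examples of \cite{DL}, is not covered. We prove that the two phases are locally close to lattices. We do not prove that they have long-range order, nor that they are the only phases.
\end{remark}

\section{A Peierls bound without symmetry}\label{general}

This section does not involve tessellations. Let $d\ge2$, $n\ge10$ and $m=3^d$. The elements of $\B=(\Z/n\Z)^d$ are called \emph{blocks}, and distances in $\B$ are taken in the supremum norm. For $X\subset\B$, let $X^{[r]}$ be the set of blocks within distance $r$ of $X$. We write $b^{[r]}$ when $X=\{b\}$.

Let $\om=(\om_b)_{b\in\B}$ be independent and identically distributed variables with values in a standard Borel space. Their joint law is $\pi$, with expectation $\E$. Each block has an \emph{energy} $u_b(\om)\in[0,+\infty]$ and a \emph{type} $\chi_b(\om)$. Both are measurable functions of the variables in $b^{[1]}$, and they commute with the translations of $\B$. The type is either one of $q$ symbols, called phases, or the symbol $0$. The block is \emph{good} in the first case and \emph{bad} in the second. We put
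$$
Z=\E\exp\Big(-\sum_{b\in\B}u_b\Big),\qquad P(d\om)=Z^{-1}\exp\Big(-\sum_{b\in\B}u_b\Big)\pi(d\om).
$$
The assumptions involve two constants $J$ and $K$. The first two are required almost surely.

\begin{itemize}
\item[{\bf H1}] Two good blocks at distance at most $2$ have the same type.
\item[{\bf H2}] If $b$ is bad, then $\sum_{b'\in b^{[1]}}u_{b'}\ge J$.
\item[{\bf H3}] For every $X\subset\B$ and every phase $i$,
$$
\E\exp\Big(-\sum_{b\notin X}u_b-e^KM_i(X)\Big)\le e^{K|X|}Z,
$$
where $M_i(X)$ is the number of blocks of $X^{[1]}\setminus X$ whose type is not $i$.
\end{itemize}

Assumption {\bf H3} says that a damaged region $X$ surrounded by one phase can be repaired at cost $K$ per block. A much higher price is tolerated wherever the surroundings are not in that phase.

A set of blocks is \emph{linked} if any two of its blocks are joined, inside the set, by a path with steps of length at most $2$. A \emph{contour} is a maximal linked set of bad blocks. A block is \emph{free} if it is at distance more than $2|\Gamma|$ from every contour $\Gamma$. Free blocks are good.

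\begin{theorem}\label{peierls}
Assume {\bf H1}--{\bf H3} with $K\ge\max(1,\ln q)$ and $J\ge12m^4K$. Put $\tau=J/(2m)$. Then, for all distinct sets $\Gamma_1,\dots,\Gamma_k$,
$$
P(\Gamma_1,\dots,\Gamma_k\text{ are contours})\le e^{-\tau(|\Gamma_1|+\dots+|\Gamma_k|)}.
$$
Moreover, almost surely, all free blocks have the same type.
\end{theorem}

The proof is given in \ref{proofpeierls}.

\section{Interfaces and seams in Model 2}\label{geometry}

A dilation changes $(\vp,\alpha,\theta,z)$ into $(1,\alpha/\vp,\vp\theta,\vp^2z)$. From now on $\vp=1$, $\alpha\ge400$ and $S=\sqrt3\alpha$. The letter $C$ denotes absolute constants, which in particular do not depend on $\alpha$. We always take $\theta$ large given $\alpha$, and then $\ell$ large given $\alpha$ and $\theta$.

\subsection{The excess energy}

Let $s(T)$ be the side of the equilateral triangle with the same area as $T$. The \emph{excess} of an admissible triangle is
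$$
W(T)=\per(T)-3\,\frac{S+s(T)^2}{S+1}.
$$
An allowed configuration on the torus has $2N$ triangles, of total area $\ell^2$. Hence $\bar P_{\ell,z}$ has the density
\begin{equation}\label{density}
\frac{\one_{\{\g\text{ allowed}\}}}{\Xi_\ell(h)}\exp\Big(hN-\theta\sum_TW(T)\Big),\qquad h=\ln z-\frac{6\theta S}{S+1},
\end{equation}
with respect to $\pi=\pi^1$, where $\Xi_\ell(h)$ is the normalizing constant.

An admissible triangle is of \emph{type $+$} if its perimeter is at most $3.2$, and of \emph{type $-$} if all its sides are at least $\alpha/2$. Otherwise it is a \emph{defect}. A triangle of type $+$ has its sides in $(1,1.2)$, so it is acute and its circumradius is less than $0.7$. It cannot share a side with a triangle of type $-$.

\begin{lemma}\label{excess}
Let $T$ be admissible.
\begin{itemize}
\item[(a)] $0\le W(T)\le6R(T)$.
\item[(b)] If $T$ is a defect, then $W(T)\ge\diam(T)/10\ge1/10$.
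\item[(c)] For every $\delta>0$ there is $\delta'=\delta'(\alpha,\delta)>0$ such that, if $T$ has type $i$ and $W(T)\le\delta'$, then $T$ is $(\delta,i)$-regular.
\end{itemize}
\end{lemma}

\begin{proof}
Write $s=s(T)$. Equilateral triangles maximize the area for a given circumradius and for a given perimeter. So $s\le S$ and $\per(T)\ge3\max(s,1)$, which gives
$$
W(T)\ge\frac{3(s-1)(S-s)}{S+1}\quad\text{if }s\ge1,\qquad W(T)\ge\frac{3(1-s^2)}{S+1}\quad\text{if }s\le1 .
$$
Together with $W\le\per\le6R$, this proves (a). These bounds hold on the compact set of shapes with $l\ge1$ and $R\le\alpha$. On this set $W$ vanishes only if $s\in\{1,S\}$ and $\per=3s$, that is, only at the two equilateral triangles. This proves (c).

Since $3s^2/S=4\,\mathrm{Area}(T)/\alpha$ and $4\,\mathrm{Area}(T)\le l(T)\per(T)$, we have
$$
W(T)\ge\per(T)\big(1-l(T)/\alpha\big)-3 .
$$
A defect has $l(T)<\alpha/2$ and $\per(T)>3.2$. If $\per(T)\ge12$, then $W(T)\ge\per(T)/4$. Otherwise $l(T)/\alpha\le1/100$, and $W(T)\ge\per(T)/20$. As $\per\ge2\,\diam$, (b) follows.
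\end{proof}

We need two reference crystals. For large $\ell$, a slight stretching of the triangular lattice along the two axes gives lattices $\mathcal L_+$ and $\mathcal L_-$ which contain $\ell\Z^2$, and whose triangles have sides within $1/\theta$ of $1+4/\theta$ and of $S-4/\theta$ respectively. An \emph{$i$-crystal} is a configuration on the torus obtained by moving each site of $\mathcal L_i$ by less than $1/\theta$.

The triangles of a crystal are acute, so they are its Delaunay triangles. Their sides lie in $(1,1+7/\theta)$ or in $(S-7/\theta,S)$. An acute triangle with sides less than $S$ has circumradius less than $\alpha$. Thus crystals are allowed, and their triangles satisfy $\theta W(T)\le C$. Restricting the integral to crystals gives
\begin{equation}\label{lower}
\Xi_\ell(h)\ge\exp\big(hN_i-C\ell^2\ln\theta\big),
\end{equation}
where the number $N_i$ of sites satisfies $|N_i-\rho_i\ell^2|\le C\rho_i\ell^2/\theta$.

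\subsection{Blocks and their types}

Write $\ell=nL$ with $n$ an integer and $\alpha^6\le L\le2\alpha^6$. Cut the torus into $n^2$ square blocks of side $L$. Cut every block, in the same way, into equal square \emph{tiles} of side between $\alpha/4$ and $\alpha/2$. We identify a set of blocks with the region it covers. Let $\om$ have law $\pi$, let $\om_b$ be its restriction to $b$, and let $N_b$ be the number of its points in $b$.

Put $H_b=+\infty$ if a point of $\om_b$ has another point of $\om$ within distance $1$, or if a point of the square $b$ is at distance at least $\alpha$ from $\om$. Otherwise $H_b$ is the total excess of the admissible Delaunay triangles centred in $b$. If $H_b$ is finite, then $N_b\le2L^2$. So the energy
$$
u_b=\theta H_b-hN_b+2L^2|h|
$$
satisfies $u_b\ge\theta H_b\ge0$. It depends only on $\om$ in $b^{[1]}$. By \eqref{density}, the measure $P$ of Section \ref{general} is $\bar P_{\ell,z}$, and $Z=e^{-2|h|\ell^2}\Xi_\ell(h)$.

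We shall use the following observation. If $H_b$ is finite for all blocks within distance $3\alpha$ of a point $x$, then every Delaunay cell containing $x$ is an admissible triangle. Indeed, a circumdisc of radius at least $\alpha$ would contain an empty open disc of radius $\alpha$ centred within distance $\alpha$ of $x$.

Let $Q(b,t)$ be the closed square of half-side $t$ concentric with $b$.

\begin{definition}\label{clean}
For $t\in[1.1L,1.4L]$, the curve $\partial Q(b,t)$ is $i$-clean if
\begin{itemize}
\item it is covered by admissible Delaunay triangles;
\item those which meet it all have diameter less than $\sqrt\alpha$ if $i=+$, and all have diameter more than $\sqrt\alpha$ if $i=-$;
\item at most $\alpha^2$ defects have their centre within distance $12\alpha$ of it.
\end{itemize}
The block $b$ has type $+$ if it has a $+$-clean curve. It has type $-$ if it has a $-$-clean curve and no $+$-clean curve. Otherwise it is bad.
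\end{definition}

The type depends only on $\om$ in $b^{[1]}$. To check {\bf H1}, let $b\ne b'$ be at distance at most $2$. The squares $Q(b,t)$ and $Q(b',t')$ overlap, and neither contains the other, so their boundaries meet. A triangle containing a common point cannot have a diameter both less and more than $\sqrt\alpha$. Hence {\bf H1} holds.

\subsection{Interfaces are expensive}

\begin{lemma}\label{interface}
Let $\sigma>0$ satisfy $300\sigma<\frac12\ln\alpha-\ln2$ and $2400\sigma\le\alpha$. If $b$ is bad, then $\sum_{b'\in b^{[1]}}H_{b'}\ge\sigma L$.
\end{lemma}

\begin{proof}
Assume that the sum is less than $\sigma L$. We look for a clean curve. All the triangles below are admissible and centred in $b^{[1]}$. Put
$$
\varphi(T)=\ln\min\big\{\max\{\diam(T),2\},\alpha/2\big\}.
$$
Then $\varphi=\ln2$ on type $+$ and $\varphi=\ln(\alpha/2)$ on type $-$.

For an edge $a$, of length $|a|$, let $j(a)$ be the absolute difference of $\varphi$ on its two triangles $T$ and $T'$. Suppose that $\varphi(T)>\varphi(T')$. Then $\diam(T)>2$ and $|a|\le\diam(T')<\alpha/2$, so $T$ is a defect. By Lemma \ref{excess}(b),
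\begin{equation}\label{coarea}
|a|\,j(a)\le|a|\ln\frac{\diam(T)}{|a|}\le\diam(T)\le10\,W(T).
\end{equation}

Let $v(t)$ be the sum of $j(a)$ over the edges meeting $\partial Q(b,t)$. Let $k(t)$ be the number of defects centred within distance $12\alpha$ of this curve. An edge $a$ is counted in $v(t)$ for a set of $t$ of length at most $|a|$. A defect is counted in $k(t)$ for a set of $t$ of length at most $24\alpha$. By \eqref{coarea} and Lemma \ref{excess}(b),
$$
\int_{1.1L}^{1.4L}v(t)\,dt\le30\sigma L,\qquad\int_{1.1L}^{1.4L}k(t)\,dt\le240\alpha\sigma L .
$$
By Markov's inequality, some $t$ satisfies $v(t)\le300\sigma$ and $k(t)\le2400\alpha\sigma\le\alpha^2$, and is such that $\partial Q(b,t)$ contains no point of $\om$.

The defects cover a length at most $8\alpha^3<8L$ of this curve. The curve therefore meets a triangle of some type $i$. The triangles which meet it are connected through edges which meet it, so $\varphi$ varies by at most $v(t)<\frac12\ln\alpha-\ln2$ among them. It thus stays strictly on one side of $\frac12\ln\alpha$, and the curve is $i$-clean.
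\end{proof}

\subsection{Seams are cheap}

The important point in the next lemma is that $C_0$ does not depend on $\alpha$.

\begin{lemma}\label{seam}
There is an absolute constant $C_0\ge1$ such that, with $K=C_0\theta L$, for all $h\in\R$, $X\subset\B$ and $i\in\{+,-\}$,
$$
\E\exp\Big(-\sum_{b\notin X}u_b-e^KM_i(X)\Big)\le e^{(K/2+52L^2|h|)|X|}\,Z .
$$
\end{lemma}

\begin{proof}
Let $\om$ satisfy $H_b<\infty$ for all $b\notin X$. We repair $\om$ near $X$.

\smallskip\noindent{\it a) The repair.}
Let $Y=X^{[1]}\setminus X$, so that $|Y|\le8|X|$. If $b\in Y$ has type $i$, choose an $i$-clean curve $\partial Q(b,t)$ and let $Q_b$ be the square formed by the tiles contained in $Q(b,t)$. For the other $b\in Y$, let $Q_b=b$. Put
$$
G=X\cup\bigcup_{b\in Y}Q_b .
$$
This is a union of tiles. Its boundary is contained in $\bigcup_{b\in Y}\partial Q_b$ and lies at distance at least $L$ from $X$.

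We keep the points of $\om$ outside $G$. We also keep the sites of $\mathcal L_i$ which lie in $G$ at distance more than $2$ from $\partial G$. The centre of a tile is called a \emph{filler} if it is within distance $3\alpha$ of $\partial G$ and at distance more than $2$ from all kept points and kept sites. Let $\g$ consist of the kept points of $\om$, together with one point in the open disc of radius $1/\theta$ around each kept site and each filler. The points placed near the kept sites are part of an $i$-crystal $\g^*$.

The points of $\g$ are at mutual distances larger than $1$ by construction. A point $x$ at distance more than $2\alpha$ from $\partial G$ is at distance less than $\alpha$ from $\g$, because this holds for $\om$ if $x\notin G$ and for $\g^*$ if $x\in G$. Any other $x$ is within distance $0.36\alpha$ of the centre of its tile, and this centre is within distance $3$ of $\g$. Hence $\g$ is allowed.

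\smallskip\noindent{\it b) The energy of the repair.}
Call a triangle of $\g$ \emph{old} if its circumdisc is at distance more than $3$ from $\partial G$ and none of its vertices comes from a filler. An old triangle is either a triangle of $\om$ centred outside $G$, or a triangle of $\g^*$ centred in $G$. The other triangles are \emph{new}. Their centres are within distance $5\alpha$ of $\partial G$.

The curve $\partial G$ consists of sides of tiles, which we call segments. Each $b\in Y$ contributes at most $CL/\alpha$ of them. Assign each new triangle to a segment nearest to its centre. Its vertices are within distance $6\alpha$ of this segment. A set of $k$ points spans at most $2k$ Delaunay triangles. So the hardcore and Lemma \ref{excess}(a) show that the excess assigned to any segment is at most $C\alpha^3$.

Call a segment \emph{sound} if all the triangles of $\om$ which meet its open $10\alpha$-neighbourhood have type $i$. We claim that the excess assigned to a sound segment is at most $C\alpha$.

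If $i=-$, the points of $\om$ in this neighbourhood are $\alpha/2$-separated, since a nearest neighbour is a Delaunay neighbour. The sites are $\alpha$-separated and the fillers are $\alpha/4$-separated. So at most $C$ triangles are assigned to the segment, each of excess at most $6\alpha$.

If $i=+$, every point of this neighbourhood is within distance $0.7$ of $\om$ and of $\mathcal L_+$. Hence it contains no filler. Moreover, a point $x$ within distance $5\alpha$ of the segment is within distance $7$ of $\g$. To see this, move $x$ by at most $4\sqrt2$ to a point of its tile at distance at least $4$ from the sides of the tile. A new triangle assigned to the segment therefore has circumradius at most $7$, and its centre is within distance $10$ of the segment. There are at most $C\alpha$ such triangles, each of excess at most $42$. The claim is proved.

Next, let $b\in Y$ have type $i$, and consider a segment in $\partial Q_b$ whose neighbourhood meets no defect of $\om$. All the triangles which meet this neighbourhood have the same type. One of them meets the clean curve of $b$, so this type is $i$ and the segment is sound. By the last condition of Definition \ref{clean}, $b$ contributes at most $C\alpha^2$ segments which are not sound.

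The total excess of the new triangles is thus at most
$$
C\,(L+\alpha^5)\,|Y|+C\alpha^2L\,M_i(X).
$$
The old triangles centred in $G$ contribute at most $CL^2|X|$ to $\theta\sum_TW(T)$. Finally, $\g$ and $\om$ agree outside $X^{[2]}$, which has at most $25|X|$ blocks. Since $\alpha^5\le L$, we obtain for $\theta\ge L$
\begin{equation}\label{repair}
\sum_{b\in\B}u_b(\g)\le\sum_{b\notin X}u_b(\om)+\big(C\theta L+52L^2|h|\big)|X|+C\theta\alpha^2L\,M_i(X).
\end{equation}

\smallskip\noindent{\it c) The entropy of the repair.}
Call \emph{plan} the pair formed by $G$ and the set of fillers. A plan is described by two sets of tiles of $X^{[2]}$, so there are at most $e^{CL^2|X|}$ plans. Fix one of them, and let $G'$ be the union of $G$ and the discs around the fillers.

Let $\xi$ be an independent copy of $\om$. Let $F$ be the event that $\xi$ has exactly one point in each of the prescribed discs, and no other point in $G'$. Then $\pi(F)\ge e^{-CL^2|X|\ln\theta}$. The configuration $(\om\setminus G')\cup(\xi\cap G')$ has law $\pi$. If $\om$ leads to the given plan and $\xi\in F$, it is one of the configurations $\g$ of step a). By \eqref{repair},
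\begin{multline*}
\E\Big[\one_{\{\om\text{ leads to the plan}\}}\exp\Big(-\sum_{b\notin X}u_b-C\theta\alpha^2LM_i(X)\Big)\Big]\\
\le\pi(F)^{-1}e^{(C\theta L+52L^2|h|)|X|}\,Z .
\end{multline*}
We sum over the plans. For large $\theta$ we have $L^2\ln\theta\le\theta L$ and $C\theta\alpha^2L\le e^{\theta L}$, and the lemma follows.
\end{proof}

We now fix $\sigma=12\cdot9^4\,C_0$. We choose $A\ge400$ such that the conditions of Lemma \ref{interface} hold for all $\alpha\ge A$. If $|h|\le\sqrt\theta$ and $\theta$ is large, then $52L^2|h|\le K/2$. So {\bf H1}--{\bf H3} hold with $K=C_0\theta L$ and $J=\sigma\theta L$, and Theorem \ref{peierls} applies with $d=q=2$ and $\tau\ge\theta$.

\section{The phase transition}\label{proofs}

\subsection{A forbidden range of densities}

\begin{proposition}\label{gap}
Let $\alpha\ge A$ and $\eta>0$. If $\theta$ is large enough, there is $c>0$ such that, for all large $\ell$ and all $|h|\le\sqrt\theta$, the configuration is $(\eta,+)$-ordered or $(\eta,-)$-ordered with $\bar P_{\ell,z}$-probability at least $1-e^{-c\ell}$.
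\end{proposition}

\begin{proof}
Put $\lambda=\theta^{-1/4}$. By \eqref{density}, \eqref{lower} and $N\le2\ell^2$,
\begin{equation}\label{smallenergy}
P\Big(\sum_TW(T)>\lambda n^2\Big)\le\exp\big(n^2(CL^2\sqrt\theta-\theta^{3/4})\big)\le e^{-n^2}.
\end{equation}

A contour $\Gamma$ prevents at most $a(\Gamma)=\min(36|\Gamma|^2,n^2)$ blocks from being free, and $a(\Gamma)/n\le6|\Gamma|$. At most $(24e)^k$ linked sets of size $k$ contain a given block. Expanding the product over the contours and using Theorem \ref{peierls}, we get
\begin{align*}
\int\prod_{\Gamma\text{ contour}}e^{a(\Gamma)/n}\,dP
&\le\exp\sum_{\Gamma\text{ linked}}\big(e^{a(\Gamma)/n}-1\big)e^{-\tau|\Gamma|}\\
&\le\exp\Big(36n\sum_{k\ge1}k^2(24e^{7-\tau})^k\Big)\le e^{\lambda n/2}.
\end{align*}
So more than $\lambda n^2$ blocks fail to be free with probability at most $e^{-\lambda n/2}$.

Outside this event and the event in \eqref{smallenergy}, the total excess is at most $\lambda n^2$, and all but $\lambda n^2$ blocks have a common type $i$. At most $90\lambda n^2$ blocks satisfy $\sum_{b'\in b^{[1]}}H_{b'}\ge1/10$. For any other block, no defect meets $Q(b,1.4L)$, so the triangles which meet this square all have the same type. If the block has type $i$, then so do these triangles. Hence at most $C\lambda\ell^2$ triangles are not of type $i$.

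By Lemma \ref{excess}(c), at most $(C+1/\delta')\lambda\ell^2$ triangles are not $(\delta,i)$-regular. The $2N$ triangles have total area $\ell^2$, and each has area less than $4\alpha^2$. An equilateral triangle of side $s_i$ has area $1/(2\rho_i)$. Taking $\delta$ small, and then $\theta$ large, we conclude that the configuration is $(\eta,i)$-ordered.
\end{proof}

\subsection{Proof of Theorems \ref{main} and \ref{slow}}

The passage from a forbidden range to coexistence follows the scheme of \cite{KS,BK}. The bottleneck argument for the dynamics is also standard, see for instance \cite{BCT}.

We apply Proposition \ref{gap} with $\eta/2$ in place of $\eta$. Let $B_+=\{N>\rho_+\ell^2/2\}$, and let $B_-$ be its complement. Since $\rho_-\le\rho_+/10$, every $(\eta,i)$-ordered configuration belongs to $B_i$. By \eqref{density} and \eqref{lower},
$$
\bar P_{\ell,z}(B_-)\le\exp\big(h(\rho_+\ell^2/2-N_+)+C\ell^2\ln\theta\big)<\tfrac12\quad\text{for }h=\sqrt\theta/2 .
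$$
In the same way, the $-$-crystals give $\bar P_{\ell,z}(B_+)<\frac12$ for $h=-\sqrt\theta/2$. By continuity, $B_+$ and $B_-$ both have probability $\frac12$ at some $h_\ell$ with $|h_\ell|\le\sqrt\theta/2$. Let $z_\ell$ be the corresponding activity. Under $\bar P_{\ell,z_\ell}$, for each $i$, the configuration is $(\eta/2,i)$-ordered with probability at least $\frac12-e^{-c\ell}\ge\frac13$. This proves Theorem \ref{slow}(i), except for the convergence of $z_\ell$, which is shown below.

At each time, the law of the chain in Theorem \ref{slow}(ii) is at most $2\bar P_{\ell,z_\ell}$. To enter $B_+$ the chain must visit $\{N=\lfloor\rho_+\ell^2/2\rfloor\}$, an event of probability at most $e^{-c\ell}$. So it is in $B_+$ at time $t$ with probability at most $2te^{-c\ell}$. This proves Theorem \ref{slow}(ii).

The functions $p_\ell(h)=\ell^{-2}\ln\Xi_\ell(h)$ are convex and $2$-Lipschitz. They converge to a function $p$, as shown in \ref{limits}. The pressure differs from $p(h)$ by an affine function of $z$. For $t>0$,
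\begin{align*}
p_\ell(h_\ell+t)-p_\ell(h_\ell)&\ge t(1-\eta/2)\rho_+-\ell^{-2}\ln3,\\
p_\ell(h_\ell-t)-p_\ell(h_\ell)&\ge-t(1+\eta/2)\rho_--\ell^{-2}\ln3 .
\end{align*}
At any limit point of $(h_\ell)$, the derivative of $p$ therefore jumps from below $\rho_+/2$ to above $\rho_+/2$. A convex function has at most one such point. So $h_\ell$ converges to some $h_c$ with $|h_c|\le\sqrt\theta/2$, and $z_\ell$ converges to the corresponding activity $z_c$. This gives the location of $z_c$ and Theorem \ref{main}(ii).

If $h>h_c$, a comparison of the laws of $N$ at $h$ and at $h_\ell$ gives, for large $\ell$,
$$
\bar P_{\ell,z}\big(N<(1-\eta)\rho_+\ell^2\big)\le3\exp\big(-(h-h_\ell)\eta\rho_+\ell^2/2\big).
$$
The case $h<h_c$ is symmetric, and Theorem \ref{main}(iii) follows.

Finally, we show in \ref{limits} that $\bar P_{\ell,z_\ell}(\,\cdot\mid B_i)$ converges along a subsequence, on all bounded local measurable functions, to a stationary Gibbs measure $P_i$ at activity $z_c$. Under these conditioned measures, the configuration is $(\eta,i)$-ordered with probability tending to one. The numbers of points, of centres of triangles, and of centres of $(\eta,i)$-regular triangles in a unit square are bounded local functions on allowed configurations. Their means pass to the limit, which proves Theorem \ref{main}(i). \qed

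\appendix
\section{}

\subsection{Proof of the Peierls bound}\label{proofpeierls}

We use the notation of Section \ref{general}. Define $f$ by $Z=e^{-fn^d}$. Assumption {\bf H3} with $X=\B$ gives $0\le f\le K$. For $D\subset\B$, let $\partial D=\{b\in D:\ b^{[1]}\not\subset D\}$ and
$$
Z(D)=\E\Big[\one_{\{\text{all blocks of }\partial D\text{ are good}\}}\exp\Big(-\sum_{b\in D}u_b\Big)\Big].
$$
When $Z(D)>0$, let $P_D$ be the corresponding probability measure. Contours and free blocks of $D$ are defined from the bad blocks of $D$ only. We shall prove that
\begin{equation}\label{key}
Z(D)\le\Phi(D):=\exp\big(-f|D|+5mK|\partial D|\big)\qquad\text{for all }D\subset\B .
\end{equation}
There is equality for $D=\emptyset$ and for $D=\B$. So Theorem \ref{peierls} follows from \eqref{key} and the next two lemmas, applied to $D=\B$.

\begin{lemma}\label{cut}
Suppose that $Z(D)\ge\Phi(D)$ and that \eqref{key} holds for all proper subsets of $D$. Then distinct sets $\Gamma_1,\dots,\Gamma_k$ are all contours of $D$ with $P_D$-probability at most $e^{-\tau\sum_j|\Gamma_j|}$.
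\end{lemma}

\begin{proof}
We may assume that the sets are disjoint and that their union $\Gamma$ lies in $D\setminus\partial D$. Then $\Gamma^{[1]}\subset D$. Put $D'=D\setminus\Gamma^{[1]}$. A block of $\partial D'$ belongs to $\partial D$ or to $\Gamma^{[2]}\setminus\Gamma$. Hence $|\partial D'|\le|\partial D|+m^2|\Gamma|$, and all blocks of $\partial D'$ are good on the event considered. On this event {\bf H2} gives $\sum_{b\in\Gamma^{[1]}}u_b\ge J|\Gamma|/m$. Its probability is therefore at most
$$
e^{-J|\Gamma|/m}\,\frac{Z(D')}{Z(D)}\le e^{-J|\Gamma|/m}\,\frac{\Phi(D')}{\Phi(D)}\le e^{-(J/m-mK-5m^3K)|\Gamma|}\le e^{-\tau|\Gamma|}. \qedhere
$$
\end{proof}

We need a classical fact \cite[Lemma 2.23]{K}, see also \cite{T}. Let $\Gamma_0\subset\Z^d$ be finite and connected for steps of length $1$ in the supremum norm. Let its \emph{hull} be the set of sites which cannot be joined to infinity by a nearest-neighbour path avoiding $\Gamma_0$. Then the \emph{outer boundary} of $\Gamma_0$, formed by the sites outside the hull at distance $1$ from $\Gamma_0$, is connected.

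\begin{lemma}\label{topology}
If $D$ is linked and all blocks of $\partial D$ are good, then all free blocks of $D$ have the same type.
\end{lemma}

\begin{proof}
Let $x,y\in D$ be free. Then every contour satisfies $2|\Gamma|<n/2$. Its bounding box has sides less than $n/2$ and contains neither $x$ nor $y$, so we may argue near it as in $\Z^d$. Join $x$ to $y$ by a path in $D$ with steps of length at most $2$, which visits bad blocks as few times as possible.

Suppose that it visits a bad block. Let $\Gamma_0$ be the cluster of this block among the bad blocks of $D$, for steps of length $1$. Since $\Gamma_0$ avoids $\partial D$, its outer boundary lies in $D$, and it consists of good blocks. A block outside the hull, at distance $1$ from the hull, belongs to the outer boundary. So the block preceding the first visit of the path to the hull is within distance $1$ of the outer boundary. The same holds for the block following the last visit. Joining these two blocks along the outer boundary reduces the number of bad visits, a contradiction.

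The path thus consists of good blocks, and {\bf H1} concludes.
\end{proof}

\begin{proof}[Proof of \eqref{key}]
Suppose that \eqref{key} fails, and let $D$ be a counterexample of minimal cardinality. It is neither empty nor equal to $\B$, so $\partial D\ne\emptyset$. Both $Z(\cdot)$ and $\Phi(\cdot)$ factorize over sets at distance at least $3$ from each other, so $D$ is linked.

\smallskip\noindent{\it a) The domain $D$ is in a single phase.}
Lemma \ref{cut} applies to $D$. At most $(em^2)^k$ linked sets of size $k$ contain a given block, and $\tau\ge6m^3K$. So, for $b\in D$,
$$
P_D(b\text{ is not free})\le\sum_{k\ge1}(4k+1)^d(em^2)^ke^{-\tau k}\le e^{-\tau/2}.
$$
By Lemma \ref{topology}, there is a phase $i$ such that the event that all free blocks have type $i$ has probability at least $1/q\ge e^{-K}$. Let $\mu$ be $P_D$ conditioned on this event. Writing $I$ for the relative entropy with respect to $\pi$ or its marginals, we have
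\begin{align}
&\mu(\chi_b\ne i)\le e^{K-\tau/2}\le e^{-K}/m\qquad\text{for all }b\in D,\label{pure}\\
&I(\mu)+\sum_{b\in D}\mu(u_b)\le-\ln Z(D)+K.\label{freeenergy}
\end{align}

Order the blocks of $D$. Let $\iota_b$ be the mean relative entropy, under $\mu$, of the conditional law of $\om_b$ given all earlier blocks of $D$. The chain rule and the convexity of relative entropy give, for the marginal $\mu_V$ on any $V\subset D$,
\begin{equation}\label{shearer}
I(\mu_V)\le\sum_{b\in V}\iota_b,\qquad\sum_{b\in D}\iota_b\le I(\mu).
\end{equation}

\smallskip\noindent{\it b) Covering the torus with copies of $D$.}
Put the elements of $\B$ in a uniformly random order. For $b\in\B$, let $x(b)$ be the first $x$ such that $b\in D+x$. Then $y(b)=b-x(b)$ is uniformly distributed on $D$.

For $b$ and $b'$ at distance $1$, we have $x(b)\ne x(b')$ exactly when the first element of $(b-D)\cup(b'-D)$ is not in both sets. This has probability at most $2|\partial D|/|D|$. Let $X$ be the set of blocks $b$ such that $x(\cdot)$ is not constant on $b^{[1]}$. Denoting by $\langle\cdot\rangle$ the average over the order, we get
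\begin{equation}\label{seams}
\langle|X|\rangle\le2m\,n^d\,\frac{|\partial D|}{|D|}.
\end{equation}

Fix the order. Let $(\om^x)_{x\in\B}$ be independent configurations with law $\mu$, and define $\tilde\om_b=\om^{x(b)}_{y(b)}$. By independence and \eqref{shearer}, the law of $\tilde\om$ has relative entropy at most $\sum_{b\in\B}\iota_{y(b)}$. A block $b\notin X$ has the same energy and the same type in $\tilde\om$ as $y(b)$ has in $\om^{x(b)}$. By \eqref{pure}, the mean of $e^KM_i(X)$ for $\tilde\om$ is at most $|X|$.

\smallskip\noindent{\it c) The contradiction.}
Recall that $\ln\E e^{-U}\ge-\nu(U)-I(\nu)$ for every $U\ge0$ and every probability measure $\nu$. We apply this to the left-hand side of {\bf H3}, with $\nu$ the law of $\tilde\om$. Since the energies are nonnegative and $K\ge1$,
$$
-fn^d=\ln Z\ge-2K|X|-\sum_{b\in\B}\big(\mu(u_{y(b)})+\iota_{y(b)}\big).
$$
Average over the order and multiply by $|D|/n^d$. As $y(b)$ is uniform on $D$, \eqref{freeenergy}, \eqref{shearer} and \eqref{seams} give
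$$
-f|D|\ge-4mK|\partial D|+\ln Z(D)-K .
$$
Since $|\partial D|\ge1$, this implies $Z(D)\le\Phi(D)$, contrary to the choice of $D$.
\end{proof}

\subsection{The infinite volume limit}\label{limits}

\noindent{\it a) Existence of the pressure.}
Fix $h$ and write $Z_\ell=e^{-2|h|\ell^2}\Xi_\ell(h)$. The constants $c_1,c_2,c_3$ below depend only on $\alpha$, $\theta$ and $h$. In a torus of side $\ell'>\ell$, place $\lfloor\ell'/\ell\rfloor^2$ disjoint squares of side $\ell$. Let $X$ be the set of blocks $b$ such that $b^{[1]}$ is not contained in one of them. Then $|X|\le C\ell'^2(1/\ell+\ell/\ell')$. Lemma \ref{seam} and $M_i(X)\le8|X|$ give
$$
Z_{\ell'}\ge e^{-c_1|X|}\,\E\exp\Big(-\sum_{b\notin X}u_b\Big).
$$
The expectation factorizes over the squares. Periodize the configuration in one square. The sum of the $u_b$ over the blocks $b\notin X$ of this square exceeds the total energy on the torus of side $\ell$ by at most $c_2\ell$, because $W\ge0$ and the density is bounded. So each factor is at least $e^{-c_2\ell}Z_\ell$. It follows that $\liminf_{\ell'}p_{\ell'}(h)\ge p_\ell(h)-c_3/\ell$, and $p_\ell(h)$ converges.

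\smallskip\noindent{\it b) The two Gibbs measures.}
We use the entropy method of \cite{GZ,DDG}. View $\nu_\ell=\bar P_{\ell,z_\ell}(\,\cdot\mid B_i)$ as a stationary law on periodic configurations of the plane. By \eqref{density} and \eqref{lower}, its density on the torus is at most $e^{c_4\ell^2}$, where $c_4$ does not depend on $\ell$. By superadditivity of the relative entropy, its restriction to a fixed square $\Delta$ has relative entropy at most $2c_4|\Delta|$ for large $\ell$. The local densities are thus uniformly integrable.

By the Dunford--Pettis theorem, a diagonal extraction and Kolmogorov's theorem, a subsequence of $(\nu_\ell)$ converges on all bounded local measurable functions to a stationary law $P_i$. This law is locally absolutely continuous with respect to $\pi$ and is carried by allowed configurations.

Let $\Delta$ be a bounded Borel set and $g$ a bounded local function. Let $g^z_\Delta$ be the integral of $g$ under the conditional law in $\Delta$ prescribed in Section \ref{model}, with $g^z_\Delta=0$ if the normalizing constant vanishes. On allowed configurations $g^z_\Delta$ is a bounded local function. It is continuous in $z$, uniformly in the configuration, because the hardcore bounds the number of points in $\Delta$.

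For large $\ell$, the function $g-g^{z_\ell}_\Delta$ has zero $\bar P_{\ell,z_\ell}$-integral on every event which depends only on the points of the torus outside $\Delta$. The event $B_i$ differs from such an event only when $N-\rho_+\ell^2/2$ is bounded by a constant depending on $\Delta$. By Proposition \ref{gap}, this has probability at most $e^{-c\ell}$. Hence $\nu_\ell(g-g^{z_c}_\Delta)\to0$, and $P_i(g)=P_i(g^{z_c}_\Delta)$. The choice $g=1$ shows that the normalizing constant is almost surely positive. So $P_i$ is a Gibbs measure at activity $z_c$.

\end{document}
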